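\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title{Rates for Block Coordinate Descent using One Coordinate at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Tu, Roelofs, Venkataraman, and
Recht on block coordinate descent with uniformly random blocks. The proof
reveals a block one index at a time and applies the textbook single coordinate
estimate to each new index. It uses no random matrices, no inverses of
submatrices, and no tuned step size. It yields the theorem with its original
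constants, and it applies unchanged to coordinate-wise smooth functions which
satisfy the Polyak--{\L}ojasiewicz inequality.
\end{abstract}

\section{Introduction}

Block coordinate descent is a standard way to solve positive definite systems
which are too large to factor. Each iteration selects $b$ of the $d$ variables
and minimizes a quadratic over them exactly. For $b=1$, the convergence analysis
takes a few lines. For larger blocks, however, the usual analysis pays for the
worst $b \times b$ submatrix of the Hessian, which a random block may almost
never select.

Tu, Roelofs, Venkataraman, and Recht \cite[Theorem 4.1]{TRVR16} removed this
dependence in their study of large kernel machines. Up to logarithms, their
iteration bound is that of gradient descent plus a $1/b$ fraction of that of
single coordinate descent. Their proof rests on matrix concentration. The
theorem also follows from other analyses \cite{QRTF16,LR25}, which estimate the
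expectation of a random matrix attached to the block.

This paper shows that the argument for $b=1$ suffices for every $b$. Once we
have minimized over part of a block, the gradient vanishes on that part. The
whole gradient therefore lies in the unused coordinates, and these are exactly
the coordinates from which sampling without replacement draws the next index.
Each new index is thus guaranteed the progress of a fresh step of single
coordinate descent.

Our contribution is the proof. For quadratics, the rate we obtain is already a
consequence of \cite{QRTF16}.

\section{Background}

This section fixes the algorithm and describes the earlier arguments.

\paragraph{Notation.}
We write $[d] := \{1,\dots,d\}$, $e_i$ for the $i$-th standard basis vector,
$\norm{\cdot}$ for the Euclidean norm, and $f_*$ for the minimum of $f$. For
$S \subseteq [d]$, the set $w + \R^S$ consists of the points of $\R^d$ which
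agree with $w$ outside $S$, and $P_S$ is the projection onto the coordinates in
$S$. When $f$ is quadratic, we put
\[
  H := \nabla^2 f \:, \qquad
  \Delta := \norm{\diag(\nabla^2 f)}_\infty = \max_{i} H_{ii} \:,
\]
and $L \geq m > 0$ denote upper and lower bounds on the eigenvalues of $H$.

\subsection{Block coordinate descent}

Fix a block size $b \in [d]$ and a point $w^0 \in \R^d$. Let $I_0, I_1, \dots$
be independent sets, each formed by $b$ uniform draws without replacement from
$[d]$. As in \cite[Equation (5)]{TRVR16}, every block is solved exactly:
\begin{equation}
  w^{\tau+1} \in \argmin_{z \in w^\tau + \R^{I_\tau}} f(z) \:. \label{eq:update}
\end{equation}
For a quadratic, this is block Gauss--Seidel with random blocks.

\subsection{Related work}

The analysis for $b=1$ goes back to Leventhal and Lewis \cite{LL10} and Nesterov
\cite{Nes12}. We use it in the form given by Karimi, Nutini, and Schmidt
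\cite{KNS16}, which combines a one-dimensional descent inequality with the
Polyak--{\L}ojasiewicz inequality.

The shortest earlier route to the theorem that we know goes through the second
moment $\E P_I H P_I$ of a random block $I$. This technique comes from parallel
coordinate descent \cite{BKBG11,RT16}, and Qu et al.\ \cite{QRTF16} applied it
to block solves. Section~\ref{sec:compare} compares it with our argument.

The closest work in strategy is by Lok and Rebrova
\cite[Proposition 2.8]{LR25}. They show that, for sketches with independent and
identically distributed rows, the iteration complexity of sketch-and-project
improves at least linearly in the number of rows. Their main tool is a rank-one
update formula for orthogonal projections, so the idea of enlarging a block by
one element is already present there. Sampling without replacement is handled
separately \cite[Remark 3.5]{LR25}. Our argument differs in two ways. First, it
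follows only the optimal value on the block, so it needs no update formula.
Second, it samples without replacement from the start.

The inequality we use for one new index, \eqref{eq:step} below, is known in the
literature on greedy feature selection. It is a case of the bound on the
submodularity ratio due to Das and Kempe \cite{DK11} and Elenberg et al.\
\cite[Theorem 1]{EKDN18}, and the case we need has a one-line proof, which we
include. Averaging such marginal gains is standard for randomized greedy methods;
see e.g.\ \cite{SY20}. We are not aware of an earlier use of this inequality to
analyze \eqref{eq:update}. Finally, Li and Sun \cite{LS26} use a different
induction over coordinate subsets to analyze randomly permuted coordinate
descent.

\section{Optimization rates}

We now state the results and compare the arguments. The complete proofs are in
the appendix and rely on no cited result.

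\paragraph{Known convergence rates.}
For $b=1$, each iteration multiplies the expected optimality gap by at most
$1 - m/(d\Delta)$. The standard block analysis gives the factor
$1 - bm/(dL_{\max,b})$, where $L_{\max,b}$ is the largest eigenvalue of any
$b \times b$ principal submatrix of $H$; see \cite[Section 4]{TRVR16}. Since
$L_{\max,b}$ can be close to $b\Delta$, this may show no gain from blocks. For
$d \geq 2$, the results of \cite{QRTF16} give the factor
\begin{equation}
  1 - \frac{b}{d} \cdot \frac{m}{\beta m + (1-\beta)\Delta} \:, \qquad
  \beta := \frac{b-1}{d-1} \:, \label{eq:sdna}
\end{equation}
as recorded in \cite[Equation (5)]{TVW17}.

\subsection{Rate for quadratic functions}

The outer inequality in the following statement is Theorem 4.1 of \cite{TRVR16}.

\begin{theorem}
\label{thm:main}
Let $f : \R^d \to \R$ be a quadratic whose Hessian has all its eigenvalues in
$[m,L]$, where $m > 0$. For every $b \in [d]$, $w^0 \in \R^d$, and
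$\tau \geq 0$, the iterates \eqref{eq:update} obey
\[
  \E f(w^\tau) - f_*
  \leq \left(1 - \frac{bm}{d\Delta}\right)^{\tau} (f(w^0) - f_*)
  \leq \left(1 - \frac{m}{2L_{\mathrm{eff}}}\right)^{\tau} (f(w^0) - f_*) \:,
\]
where
\[
  L_{\mathrm{eff}} := e^2 L + \frac{d \log(2d^2/b)}{b} \, \Delta \:.
\]
\end{theorem}

Hence $\lceil \frac{d\Delta}{bm} \log \epsilon^{-1} \rceil$ iterations shrink
the expected gap by a factor $\epsilon \in (0,1)$. In other words, the standard
block rate remains true with $\Delta$ in place of $L_{\max,b}$, and neither $L$
nor the logarithm in $L_{\mathrm{eff}}$ is needed. The first inequality is an
equality when $H$ is $m$ times the identity.

The proof follows a single number, the smallest gap that can be reached using
the first $k$ indices of the block. The next index multiplies this number by at
most $1 - m/((d-k)\Delta)$ on average. This is the rate for $b=1$ with $d-k$
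coordinates left to choose from. Multiplying the $b$ factors gives the theorem.

\subsection{Rate for non-quadratic functions}

The proof uses the quadratic only through the two inequalities of the case
$b=1$. It therefore also gives the following statement, which assumes neither
convexity nor a bound on mixed derivatives.

\begin{theorem}
\label{thm:general}
Let $f : \R^d \to \R$ be differentiable and attain its minimum on every set
$w + \R^S$. Suppose that $0 < m \leq \Delta$ are constants such that, for all
$z \in \R^d$, $t \in \R$, and $i \in [d]$,
\[
  f(z + te_i) \leq f(z) + t \, \partial_i f(z) + \frac{\Delta}{2} t^2 \:, \qquad
  \norm{\nabla f(z)}^2 \geq 2m (f(z) - f_*) \:.
\]
Then the iterates \eqref{eq:update} obey
$\E f(w^\tau) - f_* \leq (1 - \frac{bm}{d\Delta})^\tau (f(w^0) - f_*)$.
\end{theorem}

\subsection{Scalar versus matrix arguments}
\label{sec:compare}

Table~\ref{tab:compare} lists what each proof needs in order to pass from one
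coordinate to a block.

\begin{table}[ht]
\begin{center}
\begin{small}
\begin{tabular}{llp{0.52\textwidth}}
\hline
Proof & Object controlled & Tools beyond the case $b=1$ \\
\hline
\cite{TRVR16} & $\lambda_{\max}(P_I H P_I)$ & Matrix Chernoff bound without
replacement; counting lemma for good blocks; choice of a threshold \\
\cite{QRTF16} & $\E (P_I H P_I)^\dag$ & Matrix inequality for the expected
inverse; formula for $\E P_I H P_I$ \\
\cite{LR25} & Expected projection & Rank-one update of projections; transfer to
sampling without replacement \\
This paper & Minimum of $f$ on a block & Vanishing derivatives at a minimizer; a
telescoping product \\
\hline
\end{tabular}
\end{small}
\caption{Routes to Theorem 4.1 of \cite{TRVR16}.}
\label{tab:compare}
\end{center}
\end{table}

The second moment route can be trimmed so that it avoids inverses, and this is
the fairest version to compare with. One computes the probability that a pair of
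indices lies in the block and deduces
$\E P_I H P_I = \frac{b}{d}(\beta H + (1-\beta)\diag(H))$. One then bounds this
matrix in the semidefinite order, replaces the block solve by a damped step in
all $b$ coordinates at once, and tunes the damping to the bound. These four steps
serve to control the interference between coordinates which move simultaneously.
Our proof has no counterpart to them, because its trial point moves in only one
coordinate. The interference is absorbed by the exact solve, whose solution we
never have to write down. This is also why Theorem~\ref{thm:general} requires no
further work.

\section{Conclusion}

The rate of block coordinate descent with uniformly random blocks follows from
the single coordinate estimate, applied once for each index in the block. The
argument has two limitations. It relies on the exact solve in
\eqref{eq:update}, so it does not cover the variant which takes one gradient
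step per block. Also, for quadratics the factor \eqref{eq:sdna} is sharper than
$1 - bm/(d\Delta)$, although for $b \leq d/2$ the two guaranteed decreases
differ by a factor of at most two. It would be interesting to determine the best
possible rate under the hypotheses of Theorem~\ref{thm:general}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

\paragraph{Single coordinate inequalities.}
We first recall the two facts behind the case $b=1$. Let $z \in \R^d$ and
$g := \nabla f(z)$, and note that $m \leq H_{ii} \leq \Delta$. Setting
$t = -g_i/\Delta$ in $f(z+te_i) = f(z) + t g_i + \frac{1}{2} H_{ii} t^2$ gives
\begin{equation}
  f\left(z - \frac{g_i}{\Delta} e_i\right) \leq f(z) - \frac{g_i^2}{2\Delta} \:.
  \label{eq:descent}
\end{equation}
Next, if $w_*$ minimizes $f$ and $v := z - w_*$, then $g = Hv$, and so
\begin{equation}
  \norm{g}^2 = v^\T H^2 v \geq m \, v^\T H v = 2m (f(z) - f_*) \:.
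  \label{eq:pl}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $w^\tau$, which is independent of $I_\tau$. For
$S \subseteq [d]$ put
\[
  \phi(S) := \min_{z \in w^\tau + \R^S} f(z) - f_* \geq 0 \:,
\]
so that $\phi(\emptyset) = f(w^\tau) - f_*$ and
$\phi(I_\tau) = f(w^{\tau+1}) - f_*$.

Suppose that $|S| = k < d$. Let $z$ attain $\phi(S)$ and put
$g := \nabla f(z)$. By optimality, $g_i = 0$ for $i \in S$, and hence
$\sum_{i \notin S} g_i^2 = \norm{g}^2$. For $i \notin S$, the point
$z - (g_i/\Delta) e_i$ lies in $w^\tau + \R^{S \cup \{i\}}$. Therefore, by
\eqref{eq:descent} and then \eqref{eq:pl},
\begin{equation}
  \frac{1}{d-k} \sum_{i \notin S} \phi(S \cup \{i\})
  \leq \phi(S) - \frac{\norm{g}^2}{2(d-k)\Delta}
  \leq \left(1 - \frac{m}{(d-k)\Delta}\right) \phi(S) \:.
  \label{eq:step}
\end{equation}

Now let $S_k$ be the set of the first $k$ indices drawn for $I_\tau$. Given
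$S_k$, the next index is uniform outside $S_k$, so the left side of
\eqref{eq:step} at $S = S_k$ is $\E(\phi(S_{k+1}) \mid S_k)$. Since
$0 < (d-k)\Delta \leq d\Delta - km$, we get
\[
  \E \phi(S_{k+1}) \leq \frac{d\Delta - (k+1)m}{d\Delta - km} \, \E \phi(S_k) \:,
  \qquad k = 0, \dots, b-1 \:.
\]
These factors are nonnegative and their product telescopes, giving
$\E \phi(I_\tau) \leq (1 - \frac{bm}{d\Delta}) \phi(\emptyset)$. Taking the
expectation over $w^\tau$ and iterating proves the first inequality.

The second inequality holds because $2\log(2d^2/b) \geq 2 \log 2 > 1$, so that
$2L_{\mathrm{eff}} \geq d\Delta/b$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

\begin{proof}
The two displayed hypotheses give \eqref{eq:descent}, on setting
$t = -g_i/\Delta$, and the outer inequality of \eqref{eq:pl}. The proof of the
first inequality in Appendix~\ref{sec:proof} uses only these two facts, the
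bound $m \leq \Delta$, the differentiability of $f$, and the attainment of the
minima which define $\phi$. It therefore applies word for word.
\end{proof}

\end{document}
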